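\documentclass{article}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\ttheta}{\widetilde{\theta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\diam}{D_{\max}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\deq}{\triangleq}
\newcommand{\ave}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Tracking Regret in Dynamic Environments:\\ A Tangent Plane Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Streaming data often come from a system whose evolution is approximately known. The \emph{dynamic mirror descent} method of Hall and Willett exploits such knowledge, and its regret is governed by how far the comparator strays from a dynamical model. The usual proofs of this kind of bound combine a subgradient optimality condition, the three-point identity for Bregman divergences, an estimate of a stability term, and summation by parts. This paper gives a more direct proof, built on the fact that a concave function touching a smooth function from below stays under the tangent plane at the point of contact. One chain of four inequalities and one telescoping sum then give the theorem with its original constants, for general Bregman divergences, composite losses, nonlinear dynamics and varying step sizes. Two examples on an interval show that none of these constants can be lowered.
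\end{abstract}

\section{Introduction}

In video, network monitoring and many other streaming applications, the quantity being estimated changes between observations, and much of the change can be anticipated. Stochastic filters anticipate it with a state equation, but their guarantees rest on a probabilistic description of the data. Online convex programming \cite{Zin03,BecTeb03,COMD} needs no such description, but its classical guarantees concern comparators that move little. Hall and Willett \cite{HW13,HW15} joined the two approaches in \emph{Dynamic Mirror Descent (DMD)}, which follows each mirror descent step with a contractive dynamical model. Their main theorem bounds the regret after $T$ rounds by $O(\sqrt T(1+V_\Phi))$, where $V_\Phi$ is the total deviation of the comparator from the model.

Related bounds have since been derived in several settings. Shahrampour and Jadbabaie \cite{ShaJad16} treat networks of agents with linear dynamics. Zhang, Lu and Zhou \cite{ZhaLuZho18} obtain the optimal dependence on $V_\Phi$ by aggregating Euclidean, unregularized, constant-step instances of the method. For general Bregman divergences, the shortest analyses we know are those of Orabona \cite[Sec.~14.1.1]{Ora}, for a constant step size, and of Campolongo and Orabona \cite[Sec.~5]{CamOra21}, for implicit updates with non-increasing step sizes. Neither includes a dynamical model.

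Once a nonlinear term in the update and a varying step size are present, as in \cite{HW15,CamOra21}, the argument follows a common pattern. One writes the optimality condition of the update with a suitable subgradient at the new iterate, and converts the resulting inner product into three divergences. One of these goes into a stability term, which measures the effect of the step. The other two are summed by parts.

This paper starts instead from the objective that the update minimizes. With the right additive constant this objective is nonnegative, and a tangent plane argument shows that it then dominates the divergence to its own minimizer. Evaluating the objective at the comparator gives the regret of the round.

\subsection{Organization of paper and main contributions}

Our contribution is a short proof, from the definitions alone, of the tracking regret theorem of \cite{HW15} in its full generality. Section~\ref{sec:prob} fixes notation. Section~\ref{sec:dmd} states the algorithm and the theorem, explains which steps of the earlier arguments disappear, and identifies the known ideas that we use. Section~\ref{sec:examples} tests the constants on two examples, and Section~\ref{sec:conc} concludes. The complete proof is in Appendix~\ref{sec:proofs}.

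\section{Problem formulation}\label{sec:prob}

Let $\Theta\subset\reals^d$ be closed, bounded and convex. In round $t$ a Forecaster selects $\htheta_t\in\Theta$, and the Environment answers with a loss $\ell_t=f_t+r$. Both the data-fit term $f_t:\Theta\to\reals$ and the regularizer $r:\Theta\to\reals$ are convex, and neither has to be differentiable. The symbols $\nabla f_t(\theta)$ and $\nabla r(\theta)$ stand for subgradients at $\theta$, and $\nabla\ell_t(\theta)$ for their sum.

\begin{definition}[Regret]
For a comparator sequence $\btheta_T=(\theta_1,\dots,\theta_T)\in\Theta^T$, the Forecaster's regret is
\[
R_T(\btheta_T)\deq\sum_{t=1}^T\big[\ell_t(\htheta_t)-\ell_t(\theta_t)\big].
\]
\end{definition}

Given dynamical models $\Phi_t:\Theta\to\Theta$ and a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, the difficulty of a comparator is measured by
\[
V_\Phi(\btheta_T)\deq\sum_{t=1}^{T-1}\|\theta_{t+1}-\Phi_t(\theta_t)\|.
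\]

\section{Dynamic Mirror Descent}\label{sec:dmd}

Fix a continuously differentiable function $\psi:\Theta\to\reals$. Its Bregman divergence
\[
D(u\|y)\deq\psi(u)-\psi(y)-\ave{\nabla\psi(y),u-y}
\]
is the height, at the point $u$, of the graph of $\psi$ above its tangent plane at $y$. Algorithm~\ref{alg:dmd} alternates a composite objective mirror descent step \cite{COMD} with an application of the dynamics.

\begin{algorithm}[ht]
\caption{Dynamic mirror descent (Hall and Willett \cite{HW13,HW15})}
\label{alg:dmd}
\begin{algorithmic}
\STATE Input: a point $\htheta_1\in\Theta$ and step sizes $\eta_t>0$
\FOR{$t=1,\dots,T$}
\STATE Play $\htheta_t$, receive $\ell_t$ and $\Phi_t$, and compute
\begin{subequations}
\begin{align}
\ttheta_{t+1}&=\argmin_{\theta\in\Theta}\ \eta_t\ave{\nabla f_t(\htheta_t),\theta}+\eta_t r(\theta)+D(\theta\|\htheta_t),\label{eq:step}\\
\htheta_{t+1}&=\Phi_t(\ttheta_{t+1}).\label{eq:dyn}
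\end{align}
\end{subequations}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Tracking regret of DMD}

We work under the hypotheses of \cite{HW15}. For all $u,y\in\Theta$ and all $t$:
\begin{itemize}
\item $\psi$ is $\sigma$-strongly convex with $\sigma>0$, that is, $D(u\|y)\ge\frac\sigma2\|u-y\|^2$.
\item The gradients are bounded: $\|\nabla\ell_t(u)\|_*\le G$ and $\|\nabla\psi(u)\|_*\le M$.\footnote{As in the proof in \cite{HW15}, the bound $G$ is applied to $\nabla f_t(\htheta_t)+\nabla r(\htheta_t)$, where $\nabla f_t(\htheta_t)$ is the subgradient used in \eqref{eq:step}. No separate bound on either summand is assumed.}
\item The divergence is bounded: $D(u\|y)\le\diam$.
\item The dynamics are contractive: $D(\Phi_t(u)\|\Phi_t(y))\le D(u\|y)$.
\end{itemize}

\begin{theorem}[Tracking regret of DMD \cite{HW15}]\label{thm:main}
Under these hypotheses, run Algorithm~\ref{alg:dmd} with $\eta_1\ge\dots\ge\eta_{T+1}>0$. Then every $\btheta_T\in\Theta^T$ satisfies
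\begin{equation}\label{eq:main}
R_T(\btheta_T)\le\frac{\diam}{\eta_{T+1}}+\frac{2M}{\eta_T}V_\Phi(\btheta_T)+\frac{G^2}{2\sigma}\sum_{t=1}^T\eta_t .
\end{equation}
In particular, step sizes proportional to $1/\sqrt t$ or to $1/\sqrt T$ give
$R_T(\btheta_T)\le C\sqrt T\,(1+V_\Phi(\btheta_T))$, with $C$ independent of $T$.
\end{theorem}

The proof rests on Lemma~\ref{lem:tangent}: if $F\ge0$ and $F-\psi$ is convex, then $F\ge D(\cdot\|y)$, where $y$ is the minimizer of $F$. Compared with the arguments in \cite{HW15,CamOra21}, it is simpler in three places.
\begin{itemize}
\item \emph{There is no subgradient optimality condition and no three-point identity.} For nonsmooth $r$, the optimality condition for \eqref{eq:step} holds only for a suitably chosen subgradient at $\ttheta_{t+1}$, and the existence of that subgradient is itself a theorem of convex analysis. We only compare function values along a segment.
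\item \emph{There is no stability term.} The step $\ttheta_{t+1}-\htheta_t$, the divergence $D(\ttheta_{t+1}\|\htheta_t)$ and the correction $r(\htheta_t)-r(\ttheta_{t+1})$ never appear. We check only that the objective is nonnegative, which does not involve the new iterate.
\item \emph{There is no summation by parts.} The nonnegative potential $(\diam-D(\theta_t\|\htheta_t))/\eta_t$ can only grow when the step size shrinks, so varying steps produce no correction terms.
\end{itemize}

The ingredients have precedents. Lemma~\ref{lem:tangent} is a reformulation of the proximal inequality of Chen and Teboulle \cite[Lemma~3.2]{CheTeb93}, also known as the three-point property \cite{Tse08}. Geometrically it is the smooth case of the sandwich theorem \cite{BorLew06}. Our nonnegativity check completes the same square that underlies Young's inequality in \cite{HW15}, and bounding a stability term by its worst case over all points is a familiar device \cite{Ora}. Shifting the potential by $\diam$ is an elementary way of proving Abel's inequality; see \cite{BanGup17} for potential-function proofs in general. What we offer is the short route through these facts. It arrives at the same one-round inequality as \cite{HW15} and assumes none of the results just cited.

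\subsection{Data-dependent dynamics and other updates}

The proof treats one realized sequence of losses and models at a time, so $\Phi_t$ may depend on the data, as it may in \cite{HW15}. Moreover, the loss enters only through a convex function $h_t$ such that $\ttheta_{t+1}$ minimizes $\eta_th_t+D(\cdot\|\htheta_t)$ and
\[
-G\|\theta-\htheta_t\|\le h_t(\theta)\le\ell_t(\theta)-\ell_t(\htheta_t)\qquad\text{for all }\theta\in\Theta.
\]
Lower models of this kind are standard in model-based optimization \cite{AsiDuc19,DavDru19}. The same lines therefore prove \eqref{eq:main} for time-varying regularizers, for the fully linearized update $h_t(\theta)=\ave{\nabla\ell_t(\htheta_t),\theta-\htheta_t}$, and for the implicit update $h_t=\ell_t-\ell_t(\htheta_t)$.

\section{Examples and results}\label{sec:examples}

The following examples are not needed for the proof. They show that a longer argument could not lower any of the three numerical constants in \eqref{eq:main}. In both we take $\Theta=[-1,1]$, $\psi(\theta)=\theta^2/2$, $f_t(\theta)=-\theta$ and $r=0$, so that $\sigma=G=M=1$ and $\diam=2$. The Forecaster starts at $\htheta_1=-1$, and the comparator is $\theta_t\equiv1$.

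\subsection{DMD example: no dynamics}

Let each $\Phi_t$ be the identity and let $\eta_t=2/T$. Then $V_\Phi=0$ and $\htheta_t=-1+2(t-1)/T$, so $R_T=T+1$. The three terms of \eqref{eq:main} are $T$, $0$ and $1$. Equality holds, so the first and third constants are sharp.

\subsection{DMD example: dynamics that undo each step}

Let $\eta_t=\eta=1/\sqrt T$ and $\Phi_t(\theta)=\max\{\theta-\eta,-1\}$, which is contractive. Each gradient step moves from $-1$ to $-1+\eta$, and the model moves back to $-1$. Hence $R_T=2T$ and $V_\Phi=(T-1)\eta$. The three terms of \eqref{eq:main} are $2\sqrt T$, $2(T-1)$ and $\sqrt T/2$. Letting $T\to\infty$ shows that $2M$ cannot be replaced by a smaller multiple of $M$.

\section{Conclusions and future directions}\label{sec:conc}

The tracking regret bound for DMD follows from the nonnegativity of a suitably normalized update objective. The argument uses only one property of the point $\ttheta_{t+1}$, namely that $D(\cdot\|\ttheta_{t+1})$ lies below this objective. Any point of $\Theta$ with that property gives the same guarantee. It would be useful to know for which regularizers such a point is substantially cheaper to compute than the exact minimizer.

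\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

We begin with the tangent plane argument.

\begin{lemma}\label{lem:tangent}
Let $F:\Theta\to[0,\infty)$ be such that $F-\psi$ is convex, and let $y$ minimize $F$ over $\Theta$. Then $D(u\|y)\le F(u)$ for all $u\in\Theta$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:tangent}:}
The function $c\deq\psi-F+F(y)$ is concave, satisfies $c\le\psi$, and equals $\psi$ at $y$. So for $0<s\le1$ and $y_s\deq y+s(u-y)\in\Theta$,
\[
c(u)\le c(y)+\frac{c(y_s)-c(y)}{s}\le\psi(y)+\frac{\psi(y_s)-\psi(y)}{s}.
\]
As $s\to0$, the right side tends to the value $\psi(u)-D(u\|y)$ of the tangent plane. Hence $D(u\|y)\le F(u)-F(y)\le F(u)$. \hfill$\Box$

\medskip
\noindent{\bf Proof of the theorem:}
Let $h_t(\theta)\deq\ave{\nabla f_t(\htheta_t),\theta-\htheta_t}+r(\theta)-r(\htheta_t)$. The subgradient inequalities for $r$ and $f_t$ at $\htheta_t$ give
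\begin{equation}\label{eq:model}
-G\|\theta-\htheta_t\|\le\ave{\nabla\ell_t(\htheta_t),\theta-\htheta_t}\le h_t(\theta)\le\ell_t(\theta)-\ell_t(\htheta_t).
\end{equation}
Up to an additive constant, the objective in \eqref{eq:step} is
\[
F_t(\theta)\deq D(\theta\|\htheta_t)+\eta_th_t(\theta)+\frac{\eta_t^2G^2}{2\sigma}
\ \ge\ \frac{\big(\sigma\|\theta-\htheta_t\|-\eta_tG\big)^2}{2\sigma}\ \ge\ 0,
\]
where we used strong convexity and the lower bound in \eqref{eq:model}. Since $F_t-\psi$ is $\eta_tr$ plus an affine function, Lemma~\ref{lem:tangent} applies to $F_t$ with $y=\ttheta_{t+1}$.

Put $\theta_{T+1}\deq\Phi_T(\theta_T)$, $D_t\deq D(\theta_t\|\htheta_t)$ and $v_t\deq\|\theta_{t+1}-\Phi_t(\theta_t)\|$, so that $\sum_{t=1}^Tv_t=V_\Phi(\btheta_T)$. The function $D(\cdot\|\htheta_{t+1})$ has gradient $\nabla\psi(\cdot)-\nabla\psi(\htheta_{t+1})$, so it is $2M$-Lipschitz on $\Theta$. Therefore
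\begin{align*}
D_{t+1}-2Mv_t
&\le D(\Phi_t(\theta_t)\|\htheta_{t+1})\\
&\le D(\theta_t\|\ttheta_{t+1})&&\text{by \eqref{eq:dyn} and contractivity}\\
&\le F_t(\theta_t)&&\text{by Lemma~\ref{lem:tangent}}\\
&\le D_t-\eta_t\big[\ell_t(\htheta_t)-\ell_t(\theta_t)\big]+\frac{\eta_t^2G^2}{2\sigma}&&\text{by \eqref{eq:model}.}
\end{align*}
Let $P_t\deq(\diam-D_t)/\eta_t$, which lies in $[0,\diam/\eta_t]$. Dividing by $\eta_t$ and using $\eta_{t+1}\le\eta_t$,
\[
\ell_t(\htheta_t)-\ell_t(\theta_t)-\frac{2Mv_t}{\eta_t}-\frac{\eta_tG^2}{2\sigma}
\ \le\ \frac{\diam-D_{t+1}}{\eta_t}-P_t\ \le\ P_{t+1}-P_t .
\]
Summed over $t=1,\dots,T$, the right side is $P_{T+1}-P_1\le\diam/\eta_{T+1}$. Since $\eta_t\ge\eta_T$, this proves \eqref{eq:main}.

Finally, if $\eta_t=a/\sqrt t$ or $\eta_t=a/\sqrt T$ with $a>0$, then $1/\eta_T=\sqrt T/a$, $1/\eta_{T+1}\le\sqrt{2T}/a$ and $\sum_{t=1}^T\eta_t\le2a\sqrt T$. The last claim thus holds with $C=\max\{\sqrt2\,\diam/a+aG^2/\sigma,\ 2M/a\}$. \hfill$\Box$

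\end{document}
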